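# Enrolment-Order Bootstrap for Respondent-Driven Sampling with Unobserved Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Respondent-driven sampling (RDS) records who recruited whom, but not the other social ties among respondents. Outcomes are correlated along those ties too, and existing RDS variance estimators either ignore them or bound their effect conservatively. We study sampling without replacement when ties carry referrals independently, with equal probability in both directions and a bounded expected number per person. We prove that, on every network, if seeds and outstanding referrals are few relative to the sample size, then ties between people who enrol far apart have negligible total strength. The bound includes paths through unsampled people and involves neither the population size nor the degrees. Consequently, resampling consecutive blocks of the enrolment sequence is consistent for the RDS-II estimator and for weighted regression. This result is model-based: it requires bounded weights and weakly dependent errors that are independent of recruitment and whose correlations follow the ties. The condition on outstanding referrals is sharp. If they may reach any fixed fraction of the sample size, no variance estimator is consistent throughout the model.

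## 1 Introduction

Respondent-driven sampling surveys a population that has no sampling frame by asking participants to refer their peers (Heckathorn, 1997). A study begins with a few *seeds* and grows as respondents hand out *coupons*. The coupons reveal one tie per recruit. All other ties stay hidden.

Prevalence is usually estimated by the RDS-II estimator (Volz and Heckathorn, 2008), whose customary standard errors can be much too small (Goel and Salganik, 2010). Baraff et al. (2016) introduced the tree bootstrap, later analysed by Green et al. (2020). Yauck et al. (2020a) introduced the neighbourhood bootstrap, which resamples recruiters' sets of recruits. The theory for both treats recruitment as a branching random walk with replacement, as in Rohe (2019). A recent proposal fits hidden structure to correlations along the recruitment tree (arXiv:2612.14098).

Yauck et al. (2020a) motivate their method by the fact that the tree shows only part of the network generating the dependence. That difficulty has remained. Homophily is in general only partially identified from RDS data (Crawford et al., 2018), and Yauck et al. (2020b) explain that the correlation structure of their network regression model cannot be estimated. The consistent methods of Kojevnikov et al. (2021) and the cluster methods of Leung (2023) use the observed network. Methods that dispense with it give up the usual rate (Leung, 2022). The closest work is that of Aronow et al. (2016). Without modelling recruitment, they maximize a variance estimate over all bounded-degree dependency graphs compatible with the data. In their RDS application the resulting standard error is 0.056, against 0.015 under independence.

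In this paper we show that, under a reciprocal model of referral, the variance can be estimated without finding any hidden tie. If many later respondents were tied to earlier ones, many of those ties would have carried referrals, and a large backlog would have formed. We turn this observation into an inequality valid on every network. For weakly dependent errors that follow the ties and do not influence recruitment, it makes the ordinary block bootstrap consistent whenever the expected numbers of seeds and outstanding referrals are $o(n)$. We also prove that no method can replace $o(n)$ by $\delta n$, for any $\delta>0$.

The inequality builds on the counting argument of Aizenman, Kesten and Newman (1987) in percolation theory; see also Gandolfi et al. (1988) and the two-ghost inequality of Hutchcroft (2020). Those results concern distinct clusters in lattices or unimodular transitive graphs. Here the graph is arbitrary, and the sets are stages of an adaptive exploration whose locations depend on everything seen earlier. The main new step is a look-ahead exploration that avoids a union bound over those locations.

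Section 2 gives the model. Section 3 presents the bootstrap and the three theorems, Section 4 gives examples, and Section 5 discusses limitations. All proofs are collected in the Appendix.

## 2 Methods

### 2.1 Sampling design and assumptions

The population is $\{1,\dots,N\}$. Its network is described by a symmetric matrix $P=(p_{ij})$ of *tie strengths* in $[0,1]$, which vanish on the diagonal and between people who are not tied. The analyst does not know $P$.

**Assumption 1 (Referral).** There is a constant $m\ge1$ with $\sum_jp_{ij}\le m$ for all $i$. Each unordered pair $\{i,j\}$ is *active* with probability $p_{ij}$, independently of the others. Its indicator is $\omega_{ij}$.

An active tie is one along which whichever person enrols first would make a referral that the other is prepared to take up. This is the Reed–Frost mechanism; see Malmros et al. (2016) for a related model of RDS. Degrees $d_i$ are unrestricted. For instance, one may take $p_{ij}=\min\{1,m/\max(d_i,d_j)\}$ on ties.

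Let $u_1,\dots,u_n$ be the respondents in order of enrolment, and let $S_t=\{u_1,\dots,u_t\}$. Let $\xi$, independent of $\omega$, collect waiting times and any other randomness. Write $\mathcal F_t$ for the $\sigma$-field generated by $\xi$, by $u_1,\dots,u_t$, and by the indicators of all pairs touching $S_t$.

**Assumption 2 (Enrolment).** The respondents are distinct, and $u_t$ is $\mathcal F_{t-1}$-measurable.

Thus seeds may be a convenience sample and may be added during the study. The order of enrolment may depend on the network in any way, but it may not anticipate referrals that have not yet been tried.

Let $s$ count the respondents with no active tie to an earlier respondent; all of these are seeds. The *backlog* $b_t$ is the number of active ties between $S_t$ and its complement. It includes referrals not yet taken up and referrals prevented by a coupon limit. Define the *load* of the survey by
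$$k=\mathrm E s+\max_{t\le n}\mathrm E b_t .$$

### 2.2 The RDS-II estimator and weighted regression

Outcomes satisfy $Y_i=x_i^\top\beta+\varepsilon_i$, with nonrandom covariates of fixed dimension. A subscript $t$ refers to respondent $u_t$. Given weights $w_t\ge0$, put
$$Q=\frac1n\sum_tw_tx_tx_t^\top,\qquad \hat\beta=Q^{-1}\frac1n\sum_tw_tx_tY_t .$$
With $x_i=1$ and $w_t\propto1/d_t$, this is the RDS-II estimator. Let $\mathcal G=\sigma(\omega,\xi)$, fix a vector $c$, and set
$$\sigma^2=n\operatorname{Var}(c^\top\hat\beta\mid\mathcal G).$$
We let $n\to\infty$. The population, network and enrolment rule may change with $n$, but the constants in the assumptions may not.

**Assumption 3 (Outcomes).** The errors are centred and independent of $\mathcal G$. They satisfy:

(a) for each $r\ge2$ there is a constant $M_r$ such that
$$\max_i\sum_{i_2,\dots,i_r}|\operatorname{cum}(\varepsilon_i,\varepsilon_{i_2},\dots,\varepsilon_{i_r})|\le M_r;$$

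(b) there are constants $\gamma_R\to0$ such that
$$\max_i\sum_{j\ne i}\Big(|\operatorname{Cov}(\varepsilon_i,\varepsilon_j)|-[(I+P)^R]_{ij}\Big)_+\le\gamma_R .$$

Part (a) is a standard weak dependence condition. Part (b) says that correlation travels along paths of ties, up to a uniformly small remainder. Section 4 verifies both for two common models.

**Assumption 4 (Regularity).** The covariates are bounded and the weights are $\mathcal G$-measurable. With probability tending to one, the weights are bounded by a constant, and both $\sigma^2$ and the smallest eigenvalue of $Q$ exceed a positive constant.

## 3 A bootstrap variance estimator for unobserved ties

### 3.1 The enrolment-order bootstrap

Divide $\{1,\dots,n\}$ into $q$ consecutive blocks $I_1,\dots,I_q$ whose sizes differ by at most one. Draw $q$ blocks with replacement. Compute $\hat\beta^*$ from their respondents, keeping the original weights. If the resampled design matrix is singular, set $\hat\beta^*=\hat\beta$.

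This is the non-overlapping block scheme used for time series (Carlstein, 1986; see also Künsch, 1989). One set of resamples serves all outcomes. The associated variance estimator is
$$\hat\sigma^2=\sum_{j=1}^q\hat U_j^2,\qquad \hat U_j=\frac1{\sqrt n}\sum_{t\in I_j}g_t(Y_t-x_t^\top\hat\beta),\qquad g_t=w_tc^\top Q^{-1}x_t .$$

### 3.2 Consistency of the enrolment-order bootstrap

Consider any division of the respondents into consecutive blocks, not necessarily of equal size. Let $D$ be the set of active ties that join two different blocks, or join a block to an unsampled person. The strength of the paths of length $R$ between blocks is
$$T_R=\sum_{\substack{t<t'\\ t,\,t'\text{ in different blocks}}}(P^R)_{u_tu_{t'}} .$$
These paths may use inactive ties and pass through unsampled people.

**Theorem 1 (Locality of hidden ties).** *Suppose Assumptions 1 and 2 hold and the block number of $u_t$ is $\mathcal F_{t-1}$-measurable. If $\mathrm E(s+|D|)\le\theta n$ for some $\theta\in(0,1/2]$, then for every $R\ge1$,*
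$$\mathrm E\,T_R\le C\,n\sqrt{\theta\log(1/\theta)},$$
*where $C$ depends only on $m$ and $R$.*

No mixing, growth or symmetry of the graph is assumed beyond $p_{ij}=p_{ji}$, and the sampling fraction is arbitrary. The theorem supplies the small boundaries that cluster-based inference needs (Bester et al., 2011; Leung, 2023), although those boundaries are never observed.

**Theorem 2 (Consistency).** *Suppose Assumptions 1–4 hold, $q\to\infty$ and $qk=o(n)$. Then $\hat\sigma^2/\sigma^2\to1$ and*
$$\sup_y\Big|\mathrm P^*\{\sqrt n\,c^\top(\hat\beta^*-\hat\beta)\le y\}-\mathrm P\{\sqrt n\,c^\top(\hat\beta-\beta)\le y\mid\mathcal G\}\Big|\to0,$$
*both in probability. The percentile interval of level $1-\alpha$ for $c^\top\beta$ has coverage tending to $1-\alpha$ and length $(2z_{1-\alpha/2}+o_P(1))\sigma/\sqrt n$.*

This is the length of the normal interval around $c^\top\hat\beta$ that one would use if all ties and covariances were known. A suitable $q$ exists whenever $k=o(n)$.

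The number of blocks can also be chosen from the data. Suppose respondents have integer *periods* $e_1\le\dots\le e_n$, with $e_t$ being $\mathcal F_{t-1}$-measurable. These may be waves or calendar intervals. Let $W$ be the largest number enrolled in one period. Call an active tie *late* if its first-enrolled endpoint is in a period $e<e_n-1$ and its other endpoint has not enrolled by the end of period $e+1$.

**Corollary 1.** *Suppose Assumptions 1–4 hold, and $s$, $W$ and the number of late ties are all $o_P(n)$. Then the conclusions of Theorem 2 hold with $q=\lceil\sqrt{n/W}\rceil$.*

In particular, suppose the seeds form wave zero and each wave recruits all its unenrolled active contacts, until $n$ is reached. Then no tie is late. Beyond Assumptions 1–4, the only condition is that the largest wave is a vanishing fraction of the sample.

**Corollary 2.** *In Theorem 2 or Corollary 1, let $x_i=1$, $c=1$ and $n/N\to0$. Then the interval also covers $N^{-1}\sum_iY_i$ with probability tending to $1-\alpha$.*

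Indeed, by Assumption 3(a), that average differs from $\beta$ by $O_P(N^{-1/2})=o_P(n^{-1/2})$.

### 3.3 Necessity of a small load

Fix $\delta\in(0,1)$ and any population sizes $N>n$. Let $\mathcal C_\delta$ be the class of models with the following properties.

- The network is connected, its degrees are at most three, and all its ties have strength one.
- Recruitment proceeds wave by wave from one seed, with $k\le\delta n$ and $W\le\delta n$.
- The outcomes are independent of recruitment and jointly normal, with common mean $\mu$ and unit variances. Their correlations lie in $[0,1/2]$ on ties and vanish elsewhere.

These models satisfy Assumptions 1–4 for both the sample mean and RDS-II. A procedure may use the recruitment tree, enrolment order, waves, degrees, outcomes and $N$.

**Theorem 3 (Impossibility).**

*(a) For the sample mean, and likewise for RDS-II, no estimator $\tilde\sigma^2$ satisfies $\tilde\sigma^2/\sigma^2\to1$ in probability along every sequence in $\mathcal C_\delta$.*

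*(b) There is $\eta>0$, depending only on $\delta$, with the following property. Suppose an interval for $\mu$ has asymptotic coverage at least $1-\alpha$ along every sequence in $\mathcal C_\delta$. Then, along some sequence with independent outcomes, the probability that its length exceeds $(1+\eta)\,2z_{1-\alpha/2}/\sqrt n$ does not tend to zero.*

The interquartile range of a consistent bootstrap would yield an estimator excluded by (a). Hence, for a given sequence $k_n\ge1$, **a bootstrap consistent for all models satisfying Assumptions 1–4 with load at most $k_n$ exists if and only if $k_n=o(n)$.**

## 4 Examples

**Finite-range dependence.** Suppose degrees are bounded and every tie has strength at least $p_0>0$. Let the errors be bounded, with groups at network distance greater than $r$ independent. This allows binary outcomes, and $r=1$ is the dependency graph setting of Aronow et al. (2016). A cumulant vanishes when its arguments split into independent groups, which gives Assumption 3(a). For $R>r$, the entries of $(I+P)^R$ at distances $1,\dots,r$ are at least $Rp_0^r$, which gives 3(b).

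**Simultaneous autoregression.** Let $\varepsilon=(I-K)^{-1}\zeta$, the form used by Yauck et al. (2020b). Take the $\zeta_i$ independent and centred, with uniformly bounded moments of each order. Suppose $|K_{ij}|\le Cp_{ij}$, and the absolute row and column sums of $K$ are at most $\rho<1$. Degrees may be unbounded.

The matrix $G=(I-K)^{-1}$ has bounded absolute row and column sums, and
$$\operatorname{cum}(\varepsilon_{i_1},\dots,\varepsilon_{i_r})=\sum_j\operatorname{cum}_r(\zeta_j)\prod_{a=1}^rG_{i_aj}.$$
This gives 3(a). Now expand the covariance matrix in powers of $K$ and $K^\top$. The terms of orders $1,\dots,r$ are dominated by $(I+P)^R$ for large $R$. The later terms have absolute row sums $O(\sum_{j>r}(j+1)\rho^j)$. This gives 3(b).

**Dependence that the tree does not show.** Consider a ladder with all ties active and one seed at the left end of each rail. Recruitment in waves follows the rails and records no rung. Give the outcomes unit variance and correlation $\rho>0$ across each rung, with different rungs independent. For the sample mean, $\sigma^2\to1+\rho$. Each recruiter has one recruit, so the neighbourhood bootstrap resamples individuals and estimates $\sigma^2$ as $1$. For bounded or normal outcomes, Corollary 1 applies with $W=2$.

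**A binding coupon limit.** Consider a path of $n$ people, with extra ties matching its first $\lfloor n/3\rfloor$ members to its last $\lfloor n/3\rfloor$. All ties are active, but each respondent has one coupon and passes it along the path. Enrolment is slow, yet the backlog is of order $n$, and the proof of Theorem 3 applies with $\ell=\lfloor n/3\rfloor$. If the matched pairs instead have strength zero, the load is bounded but Assumption 3(b) fails. The same proof then shows that this assumption cannot simply be dropped.

## 5 Conclusion

Under reciprocal referral with a small load, the order of enrolment keeps almost all network dependence within blocks. For the outcome models of Assumption 3, this gives asymptotically exact intervals under sampling without replacement, on an unknown network and from arbitrary seeds. When the backlog can be proportional to the sample size, even the full recruitment tree does not suffice. The result therefore favours studies that recruit steadily and replenish coupons.

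The guarantee has limits. It concerns the parameters of a correctly specified mean model, and it does not correct bias from recruitment that depends on the errors. It excludes exponentially growing samples and coupon limits that bind often. We have not treated asymmetric referral probabilities such as $p_{ij}=m/d_i$, and we have not assessed finite-sample performance by simulation.

## Appendix

### Proof of Theorem 1

We use one standard fact repeatedly. Suppose pairs are revealed one at a time, each chosen from the earlier results and independent randomness. Then the next pair $e$ is active with conditional probability $p_e$.

For a set $\mathcal E$ of pairs, write
$$p(\mathcal E)=\sum_{e\in\mathcal E}p_e,\qquad h(\mathcal E)=\sum_{e\in\mathcal E}(p_e-\omega_e).$$
Let $f_t$ count the active ties from $u_t$ to people outside $S_t$. Then $H=\sum_tf_t$ counts the active ties touching the sample, and
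$$\mathrm Ef_t\le m,\qquad \mathrm Ef_t^2\le m^2+m,\qquad \mathrm EH\le mn. \tag{1}$$
Put $Z=s+|D|$ and $\lambda=\sqrt{\theta\log(1/\theta)}$. Since $\theta\le1/2$, we have $\mathrm EZ\le\theta n\le\lambda n$.

**Proposition 1.** $\mathrm ET_1\le Cn\lambda$, *where $C$ depends only on $m$.*

*Proof. Step 1: pieces and colours.* A *piece* is a connected component of the active graph restricted to one block. Every active tie touching a piece either lies inside it or belongs to $D$.

The first-enrolled member of a piece is either counted in $s$ or has an active tie to an earlier block. Different pieces give different such ties. Hence there are at most $Z$ pieces.

Colour the blocks red or blue by fair coins, independently of each other and of the survey. The pairs touching a red respondent split into two sets:

- $\mathcal E_0$, the pairs whose first-enrolled endpoint is red;
- $\mathcal E_\times$, the pairs joining a blue respondent to a later red one.

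Include the colouring in $\mathcal F_0$. The colour of $u_t$ is then known before its new pairs are revealed, so
$$\mathrm Eh(\mathcal E_0)=0. \tag{2}$$
Averaging over the colours gives
$$\mathrm Ep(\mathcal E_\times)=\tfrac14\mathrm ET_1. \tag{3}$$

*Step 2: a look-ahead exploration.* The following procedure reveals the pairs in a different order, reading instructions from a stream of bits. For $t=1,\dots,n$:

1. Compute $u_t$ and its colour. This is possible because all pairs touching $S_{t-1}$ have already been revealed.
2. If $u_t$ is blue, use fresh randomness to draw a *probe* $z_t$. It equals $v$ with probability $p_{u_tv}/m$ and is void otherwise. If it is not void, read a bit. If that bit is 1, make an *excursion* from $z_t$.
3. Reveal the remaining unrevealed pairs at $u_t$.

An excursion starts a list with $z_t$ and visits the listed people in turn. A visit reveals that person's unrevealed pairs in a fixed order. Whenever one is found active, a bit is read. If the bit is 0, the other endpoint joins the list, unless it is already there. All excursions cease once they have made $n$ visits in total.

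The respondents and the probes do not depend on the bits. Call a pair *scored* if it is revealed during an excursion, or in item 3 at a red respondent. For any bits, the scored pairs have total strength at most $2mn$.

*Step 3: the correct bits.* Using the completed survey, define the *correct* bits as follows. The bit for a probe is 1 exactly when $z_t$ lies in a red piece of a later block that no excursion has visited. Within an excursion, the bit for an active tie is 1 exactly when the tie belongs to $D$.

With these bits, each excursion visits exactly the piece containing its probe. To see this, argue by induction. Previously revealed pairs touch earlier respondents or other pieces, so all pairs inside this piece are still unrevealed. The excursion follows its internal active ties and no others. In particular, the limit of $n$ visits does not intervene.

The correct string has length at most $n+H$. It has at most $2Z$ ones: at most one for each piece and one for each tie of $D$.

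Let $\mathcal E_1$ be the set scored under the correct bits. Every pair in it touches a red respondent. A pair touching a red respondent escapes scoring only if it is revealed in item 3 at a blue $u_t$. Its red endpoint then lies in a later piece not yet visited. Writing $\mathcal M$ for these missed pairs, we have $\mathcal M\subseteq\mathcal E_\times$ and
$$\mathcal E_1=\mathcal E_0\sqcup(\mathcal E_\times\setminus\mathcal M).$$
All active ties in $\mathcal E_\times$ belong to $D$. Therefore
$$p(\mathcal E_\times)\le h(\mathcal E_1)-h(\mathcal E_0)+|D|+p(\mathcal M). \tag{4}$$

Condition on $\omega$, $\xi$, the colours and the probes before a blue step $t$. The probability of an excursion at that step is $1/m$ times the strength from $u_t$ to the unvisited later red pieces. That strength is at least the strength missed at step $t$. There is at most one excursion per piece, so summing over $t$ gives
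$$\mathrm Ep(\mathcal M)\le m\,\mathrm EZ. \tag{5}$$

*Step 4: guessing the bits.* The correct bits depend on unrevealed pairs, so $h(\mathcal E_1)$ need not have mean zero. We control it by a change of measure.

Run the same procedure with independent Bernoulli($\theta$) bits, and let $h^\circ$ be the value of $h$ on its scored set. Now the next pair, and whether it will be scored, are determined before it is revealed. For a Bernoulli($p$) variable $\omega$,
$$\mathrm Ee^{\lambda(p-\omega)}\le\exp\{p(e^{-\lambda}-1+\lambda)\}\le e^{p\lambda^2/2}.$$
The resulting exponential supermartingale and the bound $2mn$ on scored strength give
$$\mathrm Ee^{\lambda h^\circ}\le e^{\lambda^2mn}.$$

Given $\omega$, $\xi$, the colours and the probes, the random stream begins with the correct string with probability at least $\theta^{2Z}(1-\theta)^{n+H}$. On that event $h^\circ=h(\mathcal E_1)$. Hence
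$$\mathrm E\Big[\theta^{2Z}(1-\theta)^{n+H}e^{\lambda h(\mathcal E_1)}\Big]\le e^{\lambda^2mn}.$$
Jensen's inequality, (1) and $-\log(1-\theta)\le2\theta$ now yield
$$\lambda\,\mathrm Eh(\mathcal E_1)\le\lambda^2mn+2n\theta\log(1/\theta)+2\theta(1+m)n\le Cn\lambda^2 .$$
Take expectations in (4) and apply (2), (3) and (5). ∎

We now pass to longer paths. Fix $r\ge1$. For a block $B$, let $A_B$ be the set of respondents in earlier blocks, and put $\phi_B=P^r\mathbf 1_{A_B}$. Then $0\le\phi_B\le m^r$. By symmetry of $P$,
$$T_r=\sum_B\sum_{v\in B}\phi_B(v),\qquad T_{r+1}=\sum_B\sum_{u_t\in B}\sum_vp_{u_tv}\phi_B(v).$$

Let $\bar B$ consist of $B$ and the people outside $A_B$ who have an active tie to $B$. Each pair $(B,v)$ with $v\in\bar B\setminus B$ accounts for a different tie of $D$. Thus
$$F:=\sum_B\sum_{v\in\bar B}\phi_B(v)\le T_r+m^r|D|.$$
In $T_{r+1}$, the terms with $v\in A_B$ sum to at most $m^rT_1$. The terms with $v\in\bar B$ sum to at most $mF$.

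In every remaining term, $v$ is *fresh at time $t$*: it lies outside $S_t$ and has no active tie to a member of $B$ enrolled before $t$. Freshness and $\phi_B$ are $\mathcal F_{t-1}$-measurable. So, in the sum over all fresh $v$, replacing $p_{u_tv}$ by $\omega_{u_tv}$ preserves the expectation. A fresh $v$ with $\omega_{u_tv}=1$ belongs to $\bar B$ and is not fresh again during that block. The replaced sum is therefore at most $F$. Altogether,
$$\mathrm ET_{r+1}\le m^r\,\mathrm ET_1+(m+1)\big(\mathrm ET_r+m^r\theta n\big).$$
Proposition 1 and induction on $r$ prove the theorem. ∎

### Proof of Theorem 2

For the blocks of Section 3.1, every tie of $D$ is in the backlog at the end of some block. Hence $\mathrm E(s+|D|)\le qk=o(n)$. Theorem 1 gives $T_R=o_P(n)$ for every $R$, so the following proposition finishes the proof.

**Proposition 2.** *Suppose Assumptions 3 and 4 hold. Let $q\le n$ be $\mathcal G$-measurable, with $q\to\infty$ in probability and $T_R=o_P(n)$ for every $R$. Then the conclusions of Theorem 2 hold.*

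*Proof.* By passing to subsequences and conditioning on $\mathcal G$, we may treat the design as fixed, with $q\to\infty$, each $T_R/n\to0$, and the bounds of Assumption 4 in force. The $g_t$ are then bounded.

Put $U_j=n^{-1/2}\sum_{t\in I_j}g_t\varepsilon_t$, so that
$$\sqrt n\,c^\top(\hat\beta-\beta)=\sum_jU_j.$$
By Assumption 3(a), the $r$th cumulant of this sum is $O(n^{1-r/2})$. Its variance $\sigma^2$ is bounded above and below, so $\sum_jU_j/\sigma$ converges to $N(0,1)$. The second cumulant bound also gives $\hat\beta-\beta=O_P(n^{-1/2})$.

By Assumption 3(b), for every $R$,
$$\Big|\sigma^2-\sum_j\mathrm EU_j^2\Big|\le C\gamma_R+\frac Cn\sum_{r=1}^R\binom RrT_r .$$
Letting $n\to\infty$ and then $R\to\infty$ shows that the left side tends to zero.

Each block has at most $2n/q$ members, so Assumption 3(a) gives
$$\sum_{j'}|\operatorname{Cov}(U_j,U_{j'})|\le \frac Cq,\qquad \sum_{j,j'}|\operatorname{cum}(U_j,U_j,U_{j'},U_{j'})|\le \frac Cn .$$
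We also have the identity
$$\operatorname{Cov}(U_j^2,U_{j'}^2)=\operatorname{cum}(U_j,U_j,U_{j'},U_{j'})+2\operatorname{Cov}(U_j,U_{j'})^2.$$
It follows that $\operatorname{Var}(\sum_jU_j^2)$ and $\sum_j\mathrm EU_j^4$ are both $O(1/q)$. Moreover, $|\hat U_j-U_j|\le C\sqrt n\|\hat\beta-\beta\|/q$, so $\sum_j(\hat U_j-U_j)^2=O_P(1/q)$. Consequently,
$$\hat\sigma^2/\sigma^2\to1,\qquad \max_j|\hat U_j|\to0\qquad\text{in probability}. \tag{6}$$

For the bootstrap, put
$$Q_j=\frac1n\sum_{t\in I_j}w_tx_tx_t^\top,\qquad V_j=\frac1{\sqrt n}\sum_{t\in I_j}w_tx_t(Y_t-x_t^\top\hat\beta).$$
The normal equations give $\sum_jV_j=0$. The bounds used above give $\|Q_j\|\le C/q$ and $\sum_j\|V_j\|^2=O_P(1)$.

Let $J_1,\dots,J_q$ be the resampled indices and $Q^*=\sum_lQ_{J_l}$. Then
$$\mathrm E^*\|Q^*-Q\|^2\le C/q,\qquad \mathrm E^*\Big\|\sum_lV_{J_l}\Big\|^2=O_P(1).$$
Thus $Q^*$ is invertible with probability tending to one, and on that event
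$$\sqrt n\,c^\top(\hat\beta^*-\hat\beta)=c^\top(Q^*)^{-1}\sum_lV_{J_l}=\sum_l\hat U_{J_l}+o_P(1).$$

Given the data, the last sum has independent centred terms and variance $\hat\sigma^2$. Its Berry–Esseen ratio is
$$\sum_j|\hat U_j|^3/\hat\sigma^3\le\max_j|\hat U_j|/\hat\sigma,$$
which tends to zero in probability by (6). Both distributions in the theorem therefore approach $N(0,\sigma^2)$ uniformly. The claims about coverage and length follow from convergence of the quantiles. ∎

### Proof of Corollary 1

Fix an integer $L\ge4m$. Draw $a$ uniformly from $\{0,\dots,L-1\}$, independently of everything else, and include it in $\xi$. Form auxiliary blocks according to the value of $\lfloor(e_t+a)/L\rfloor$. They satisfy the measurability condition of Theorem 1.

Each tie in the corresponding set $D$ is of at least one of three kinds.

1. It is late. These ties number $o_P(n)$ and at most $H$. Since $\mathrm EH^2=O(n^2)$ by (1), their expected number is $o(n)$.
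2. Its first-enrolled endpoint is in period $e_n-1$ or $e_n$. There are at most $(2W\sum_tf_t^2)^{1/2}$ such ties. By (1) and Cauchy–Schwarz, their expected number is $O(\sqrt{n\,\mathrm EW})=o(n)$.
3. It joins respondents in consecutive periods. The random shift separates any such tie with probability $1/L$, so the expected number in $D$ is at most $mn/L$.

Also $\mathrm Es=o(n)$. For large $n$, Theorem 1 therefore applies with $\theta=2m/L$. Respondents at least $L$ periods apart are always in different auxiliary blocks. Hence the expected sum of $(P^R)_{u_tu_{t'}}$ over such pairs is at most $Cn\sqrt{(\log L)/L}$.

Now return to the $q$ blocks of the bootstrap. Respondents fewer than $L$ periods apart are fewer than $LW$ places apart in the enrolment order. Those separated by a block boundary contribute at most
$$m^RqLW\le2m^RL\sqrt{nW}=o_P(n)$$
to $T_R$. Letting $n\to\infty$ and then $L\to\infty$ gives $T_R=o_P(n)$. Since $q\to\infty$ in probability, Proposition 2 applies. ∎

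### Proof of Theorem 3

*Construction.* For large $n$, choose a power of two $\ell$ with $\delta n/16<\ell\le\delta n/8$. Join a path to the root of a complete binary tree with $2\ell$ leaves, making $n$ people in all. Place the seed at the free end of the path. Attach the other $N-n$ people, as a path, to one fixed leaf. Finally, tie the $\ell$ left leaves to the $\ell$ right leaves according to a permutation $\pi$.

The survey ends with the wave of leaves. It has $W=2\ell\le\delta n$ and $k\le1+5\ell\le\delta n$. Enrol each wave from left to right. The recruitment tree, order, waves and degrees are then the same for every $\pi$.

Let the outcomes be independent $N(\mu,1)$, except that matched leaves have correlation $\rho$. Write $\mathrm P_0$ for the law with $\rho=0$. Write $\mathrm P_1$ for the law with $\rho=1/2$, averaged over a uniform $\pi$.

*Comparison of the laws.* We use a Hermite expansion, as in work on correlated databases (Elimelech and Huleihel, 2024). Let $y,y'\in\mathbb R^\ell$ be the centred outcomes of the left and right leaves. For a multi-index $\nu$, let $\psi_\nu$ be the corresponding product of orthonormal Hermite polynomials. Mehler's formula gives
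$$\frac{d\mathrm P_1}{d\mathrm P_0}=\sum_\nu2^{-|\nu|}\psi_\nu(y)\,\frac1{|O_\nu|}\sum_{\nu'\in O_\nu}\psi_{\nu'}(y'),$$
where $O_\nu$ is the set of rearrangements of $\nu$.

By orthonormality, the second moment of this ratio under $\mathrm P_0$ is $\sum_\nu4^{-|\nu|}/|O_\nu|$. The orbits of total degree $d\ge1$ correspond to distinct partitions of $d$, so there are at most $2^{d-1}$ of them. The second moment is thus at most $1+\sum_{d\ge1}2^{d-1}4^{-d}=3/2$. By Cauchy–Schwarz, for every $\mu$ and every event $A$,
$$\mathrm P_1(A)\le\sqrt{\tfrac32\,\mathrm P_0(A)}. \tag{7}$$

*Part (a).* Let $\sigma_0^2$ be the value of $\sigma^2$ when $\rho=0$. For either estimator, any two weights are within a factor of three. So when $\rho=1/2$ we have $\sigma^2/\sigma_0^2\ge1+\ell/(9n)$ for every $\pi$.

Consistency along every sequence implies consistency uniformly in $\pi$, by choosing a worst $\pi$ for each $n$. The event $\{\tilde\sigma^2/\sigma_0^2>1+\ell/(18n)\}$ would then have probability tending to zero under $\mathrm P_0$ and to one under $\mathrm P_1$. This contradicts (7).

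*Part (b).* Take $\rho=1/2$ and give $\mu$ a standard normal prior. Each matched pair carries information $4/3$ about $\mu$. Given the data and $\pi$, the posterior is therefore normal with variance $(1+n-2\ell/3)^{-1}$. Since $\ell>\delta n/16$, there is $\eta=\eta(\delta)>0$ such that this variance is at least $(1+2\eta)^2/n$ for large $n$.

Suppose the conclusion fails. Then the length is at most $(1+\eta)\,2z_{1-\alpha/2}/\sqrt n$ with $\mathrm P_0$-probability tending to one, uniformly in $\mu$. By (7), the same holds under $\mathrm P_1$. The coverage averaged over $\mu$ and $\pi$ is consequently at most
$$2\Phi\Big(\frac{1+\eta}{1+2\eta}\,z_{1-\alpha/2}\Big)-1+o(1),$$
whose limit is less than $1-\alpha$. For each $n$, some $(\mu,\pi)$ has coverage no greater than this average. That sequence contradicts the assumed coverage. ∎
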